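# Balanced TSP on random points in the unit square: the optimal value and the Pareto frontier at linear cost

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the *Balanced Traveling Salesman Problem* (BTSP) on $n$ independent uniform points of the unit square, with Euclidean costs. Let $P$ be the total cost of a tour and $Q$ its *max-min distance*, the longest edge length minus the shortest. We prove that the optimal value of BTSP is asymptotic in probability to $\frac4\pi\cos\frac{3\pi}{16}\cdot\frac{\log n}{n}$. More generally, for every fixed $p>0$, the least $Q$ among tours with $P\le pn$ is asymptotic to $\frac{2\log n}{\pi n\min\{p,\lambda\}}$, where $\lambda=1/(2\cos\frac{3\pi}{16})$. The part of the Pareto frontier on which $P$ is of order $n$ is therefore asymptotically an arc of the hyperbola $PQ=\frac2\pi\log n$. Every tour on that part satisfies the Nash Fairness inequality up to $o(1)$.

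The main step is a sharp Hamiltonicity threshold for the graph that joins two points when their distance lies in $[\ell,\ell+w]$, for every fixed $\ell\in(0,\lambda)$ outside $\mathbb Q(\sqrt3)$. Its proof gives a polynomial-time algorithm that comes within a factor $1+\varepsilon$ of these optima with probability at least $1-\varepsilon$, for fixed $\varepsilon$ and large $n$.

## 1 INTRODUCTION

BTSP asks for a tour whose edges have costs as nearly equal as possible. It was introduced by LaRusic and Punnen [11] and belongs to the balanced optimization problems of Martello et al. [12]. For a tour $H$ with edge costs $c_e$, write
$$P(H)=\sum_{e\in H}c_e,\qquad Q(H)=\max_{e\in H}c_e-\min_{e\in H}c_e .$$
The classical TSP minimizes $P$, and BTSP minimizes $Q$.

Nguyen, Baiou, Nguyen and Vo [13] observed that a well-balanced tour can be very expensive. As a compromise they proposed *Nash Fairness* (NF) solutions, the tours $H$ such that
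$$\frac{P(H')}{P(H)}+\frac{Q(H')}{Q(H)}\ge2\quad\text{for every tour }H'. \tag{1}$$
They showed that a minimizer of $PQ$ is an NF solution, gave iterative algorithms for the two extreme NF solutions, and computed these on instances with up to 29 cities. Their work leaves a quantitative question open: how well can a typical large instance be balanced, and what does balance cost?

For the total cost alone, the answer on random points is classical. The shortest tour through $n$ uniform points of the unit square has length asymptotic to a constant times $\sqrt n$ [3], and a near-optimal tour can be found efficiently [9]. The constant is still unknown [5]. We know of no corresponding result for BTSP.

Such a result requires Hamiltonian cycles in graphs whose edges have lengths in a very short interval. When all sufficiently close points are joined, the Hamiltonicity threshold is known [4], [2]. Those proofs use the cliques formed by nearby points, whereas in our graphs nearby points are never adjacent. For connections in an annulus, Balister, Bollobás and Walters [1] studied percolation, and Galhotra et al. [8] studied isolated vertices and connectivity for shrinking radii. The Hamiltonicity theorem for expanders [6] does not apply either, since there are no edges between large regions at opposite corners of the square.

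In this paper, the cities are $n$ independent uniform points of $\Omega=[0,1]^2$ and costs are Euclidean distances. Put
$$\lambda=\frac1{2\cos(3\pi/16)}\approx0.6013,\qquad Q_n(p)=\min\{Q(H):P(H)\le pn\}.$$
We prove that, for every fixed $p>0$,
$$\frac n{\log n}\,Q_n(p)\longrightarrow\frac2{\pi\min\{p,\lambda\}}\quad\text{in probability.} \tag{2}$$
So the optimal value of BTSP is about $1.0587\log n/n$, and optimal tours cost about $0.6013\,n$. Below that cost, and as long as the cost stays linear in $n$, halving $P$ doubles $Q$. Criterion (1) therefore cannot separate the Pareto-optimal tours of linear cost at first order.

Our construction inserts points one at a time and uses the rotations of Pósa [14]. Rotations produce many possible ends for a path but give no control over their location. The new ingredient is a family of reserved subpaths that sends the ends to every part of the square.

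Section 2 proves the lower bounds. Section 3 solves a deterministic pairing problem in the square. Section 4 gives the algorithm and the Hamiltonicity threshold. Section 5 derives (2) and its consequences for NF solutions.

## 2 WINDOW FORMULATION AND LOWER BOUNDS FOR BTSP

We write *whp* for "with probability tending to 1", and $|\cdot|$ for area or cardinality. Logarithms are natural.

Let $G(\ell,w)$ be the graph that joins two cities when their distance lies in $[\ell,\ell+w]$. As in [11], [12], BTSP asks for the least $w$ such that some $G(\ell,w)$ is Hamiltonian. Put
$$A_y=\{x\in\mathbb R^2:\ell\le\|x-y\|\le\ell+w\},\qquad A(S)=\bigcup_{y\in S}A_y .$$
Let $\theta(x,r)$ be the total angle of the part inside $\Omega$ of the circle with center $x$ and radius $r$. This function is continuous on $\Omega\times(0,\infty)$, and
$$|A_x\cap\Omega|=\int_\ell^{\ell+w}r\,\theta(x,r)\,dr. \tag{3}$$
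Let $o$ be the center of $\Omega$, and set $m(r)=r\min\{\pi/2,\theta(o,r)\}$.

**Lemma 2.1.** *(a) If $r\le\lambda$, then $\theta(x,r)\ge\pi/2$ for all $x\in\Omega$. In particular, $m(r)=\pi r/2$.*

*(b) For $r>\lambda$, the function $m$ is non-increasing and $m(r)<m(\lambda)$.*

*Proof.* (a) Let $g(t)=\arcsin\min\{1,t/r\}$. A quadrant at $x$ that meets $\Omega$ in an $a\times a'$ rectangle contributes at least $g(a)+g(a')-\pi/2$ to $\theta(x,r)$. Call a coordinate $t$ *central* if $1-r<t<r$. For central $t$, convexity gives
$$g(t)+g(1-t)\ge2\arcsin\frac1{2r}\ge2\arcsin\frac1{2\lambda}=\frac{5\pi}8 .$$
If neither coordinate of $x$ is central, a full quarter circle lies in $\Omega$. If exactly one is central, two quadrants together contribute at least $5\pi/8$. If both are central, the four quadrants contribute at least $4\cdot\frac{5\pi}8-2\pi=\pi/2$.

(b) For $1/2<r\le1/\sqrt2$ we have $\theta(o,r)=8\arcsin\frac1{2r}-2\pi$, which equals $\pi/2$ at $r=\lambda$. The derivative of $r\theta(o,r)$ is $\theta(o,r)-8/\sqrt{4r^2-1}<0$. For larger $r$, $\theta(o,r)=0$. □

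Since BTSP may choose among many windows, we need isolated vertices with a very small failure probability. We expose annuli one after another, in the spirit of [1].

**Lemma 2.2.** *Fix $\varepsilon,a\in(0,1)$. Suppose that $|A_0|\le(\log n)^2/n$, and that $|A_x\cap\Omega|\le(1-\varepsilon)\log n/n$ for all $x$ in a set $K\subseteq\Omega$ of area at least $a$. For $n\ge n_0(\varepsilon,a)$, the probability that $G(\ell,w)$ has no isolated vertex is at most $\exp(-n^{\varepsilon/2})$.*

*Proof.* Replace the cities by a Poisson process of intensity $n$ on $\Omega$. Conditioning on exactly $n$ points multiplies probabilities by at most $O(\sqrt n)$. To *sweep* a set means to expose it continuously until a first point is found. The process remains Poisson on the unexposed region.

In one trial, choose an unexposed subset of $K$ of area $1/n$ that avoids the annuli of all points found so far, and sweep it. If a point $x$ is found, sweep the unexposed part of $A_x\cap\Omega$. If this second sweep finds nothing, then $x$ is isolated. Given the past, this happens with probability at least $(1-e^{-1})n^{\varepsilon-1}$.

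A trial finds at most two points, so it makes an area of at most $1/n+2|A_0|\le3(\log n)^2/n$ unavailable. We can therefore perform $\lfloor an/(3\log^2n)\rfloor$ trials, and the bound follows. □

**Theorem 2.3.** *Fix $\varepsilon\in(0,1)$. Whp every tour, with shortest edge length $r$, satisfies*
$$Q\,(2r+Q)\ge(1-\varepsilon)\frac{\log n}{\pi n}, \tag{4}$$
$$Q\ge\frac{1-\varepsilon}{m(r)+\varepsilon}\cdot\frac{\log n}n\qquad\text{if }r\ge\varepsilon. \tag{5}$$

*Proof.* For (4), take the $O(n)$ windows for which $\ell^2\in[0,2]$ is a multiple of $1/n$ and $|A_0|=(1-\varepsilon/2)\log n/n$. By Lemma 2.2 with $K=\Omega$, whp none of these graphs is Hamiltonian. Choose $\ell$ with $\ell^2\le r^2<\ell^2+1/n$. Then $r+Q>\ell+w$, which gives (4).

For (5), take the multiples $\ell$ of $1/n$ in $[\varepsilon/2,\sqrt2]$, with
$$w=\frac{1-\varepsilon/2}{m(\ell)+\varepsilon/2}\cdot\frac{\log n}n .$$
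At a corner of $\Omega$ we have $\theta\le\pi/2$. By (3) and uniform continuity, Lemma 2.2 applies with $K$ a neighborhood of fixed size of either a corner or $o$. So whp none of these graphs is Hamiltonian. Choosing $\ell\le r<\ell+1/n$ gives $Q>w-1/n$, and (5) follows. □

## 3 PAIRING SCHEMES FOR THE SQUARE

A tour with all edges close to $\ell$ moves the uniform distribution onto itself by steps of length about $\ell$. In this section we construct such a transport, with enough flexibility for our algorithm.

### 3.1 Schemes and stable sets

Let $\sigma$ be the uniform probability measure on the circle $\|u\|=\ell$. For a function $f\ge0$ on $\Omega$, extended by zero, put
$$N(f)=\{x\in\Omega:(\sigma*f)(x)>0\}.$$

**Definition 3.1.** A *scheme* is a finite family of triples $(B_i,v_i,p_i)$, where $\|v_i\|=\ell$, $p_i>0$, and $B_i$ and $B_i+v_i$ are open rectangles in $\Omega$, such that
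$$\sum_ip_i\,(1_{B_i}+1_{B_i+v_i})=1\quad\text{a.e. on }\Omega. \tag{6}$$
Its *moves* are the pairs $(B_i,v_i)$ and $(B_i+v_i,-v_i)$. A measurable set $E\subseteq\Omega$ is *stable* if $(N(1_E)\cap B)+v\subseteq E$, up to a null set, for every move $(B,v)$.

**Lemma 3.2.** *Let $E$ be stable and let $(B,v)$ be a move. On $B$, the function $1_E$ agrees a.e. with a non-increasing function of $\langle x,v\rangle$. If $(B,v')$ is also a move, with $v'\ne v$, then $1_E$ is a.e. constant on $B$.*

*Proof.* By Fubini's theorem, for almost every $(x,u)$ with $x\in E$, $\|u\|=\ell$ and $x+u\in\Omega$, we have $x+u\in N(1_E)$. Stability for the move $(B+v,-v)$ gives
$$1_E(x+u-v)\ge1_E(x)\quad\text{for a.e. }(x,u)\text{ with }x,\ x+u-v\in B .$$
Let $g$ be a mollification of $1_E$. On a slightly smaller rectangle, $g(x+u-v)\ge g(x)$ for all $u$ on the circle close to $v$.

Letting $u$ approach $v$ from both sides shows that the derivative of $g$ perpendicular to $v$ vanishes. Thus $g$ depends only on $\langle x,v\rangle$. It is non-increasing, because $\langle u-v,v\rangle$ takes all small negative values. With two moves, $\nabla g$ is a non-positive multiple of both $v$ and $v'$, so it vanishes. Now let the mollification scale tend to zero. □

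### 3.2 Existence of schemes

**Theorem 3.3.** *If $0<\ell<\lambda$ and $\ell\notin\mathbb Q(\sqrt3)$, there is a scheme whose stable sets all have area $0$ or $1$.*

*Proof.* Rescale so that $\ell=1$. The square has side $s>1/\lambda>8/5$, and $1,\sqrt3,s$ are linearly independent over $\mathbb Q$. Let $h=\sqrt3/2$, and let $\Lambda$ be the lattice generated by $(1,0)$ and $(1/2,h)$. A *patch* is a set $(x+\Lambda)\cap(0,s)^2$. Its rows are $h$ apart and its columns are $1/2$ apart. We ignore null sets of patches. Our first aim is to put weights on unit segments so that every point has total weight 1.

*Step 1: patches with at least two rows.* Such a patch has at least three columns. By a fixed rule, cut it into blocks of 2 or 3 consecutive rows and 3, 4 or 5 consecutive columns. The possible blocks are:

- with two rows: a triangle, a rhombus, or a trapezoid with five points;
- with three rows and three columns: a rhombus, or a bowtie (two triangles sharing a vertex);
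- with three rows and four columns: a triangle of side 2;
- with three rows and five columns: a hexagon with its center, or an hourglass with rows of 3, 2 and 3 points.

Every block except the bowtie has a Hamiltonian cycle of unit segments. Give each of its segments weight $1/2$. In the bowtie, give weight $3/4$ to the two horizontal segments and $1/4$ to the other four.

*Step 2: patches with one row.* These occur only if $s<\sqrt3$, in the band $I=\{s-h<x_2<h\}$. In that case every other patch has two rows and three or four points. Split the band into
$$J_1=I\cap\{x_1<s-1\},\qquad Z=I\cap\{s-1<x_1<1\},\qquad J_2=I\cap\{x_1>1\}.$$
Join each $x\in J_1$ to $x+(1,0)\in J_2$ with weight 1. Join each $z\in Z$, with weight 1, to
$$z'=z+(3/5,\,4/5)\ \text{ if }z_2<s/2,\qquad z'=z+(3/5,\,-4/5)\ \text{ otherwise.}$$
Since $8/5<s<\sqrt3$, the point $z'$ lies in the square, outside $I$, and has $z'_1>s-1/2$. It is therefore the rightmost point of a two-row patch. The two halves of $Z$ are sent to opposite sides of $I$, so $z\mapsto z'$ is injective. Each patch thus loses at most its rightmost point. What remains of such a patch is a unit segment or a unit triangle, and we replace its old weights by $1$ or $1/2$ respectively.

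Average this weighting with its mirror image under $x_1\mapsto s-x_1$, which maps patches to patches. Every point outside $J_1\cup J_2$ now lies on at least two segments of positive weight. Indeed, a point with a single segment in each version belongs to $Z$, or to a triangular patch that loses its rightmost point in one version and its leftmost point in the other. In both cases its two segments differ. If $s>\sqrt3$, we put $J_1=J_2=\emptyset$.

*Step 3: the scheme.* The directions and weights at $x$ are constant on the cells of a finite grid. Its vertical lines have abscissas in $\mathbb Q\cup(s+\mathbb Q)$. Its horizontal lines have ordinates in
$$h\mathbb Z+\{0,\ s,\ -4/5,\ s+4/5,\ s/2,\ s/2\pm4/5\}.$$
By linear independence, no number in $(0,s)$ belongs to both sets. So this grid and its transpose, obtained by exchanging the coordinates, share no line that meets the open square.

For each cell $B$ and each direction $v$ of weight $t>0$ on $B$, take the triple $(B,v,t/4)$. For this purpose, treat $J_1$ and $J_2$ as single cells. Add the transposes of all these triples. Each segment is counted from both ends, and there are two weightings, so (6) holds.

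*Step 4: stable sets.* Let $E$ be stable. By Lemma 3.2, $1_E$ is a.e. constant on each cell of the first grid outside $J_1\cup J_2$. The same holds on each cell of the second grid outside the transposes of $J_1$ and $J_2$.

The closures of these four rectangles are pairwise disjoint, and their complement in the open square is connected. All but finitely many points of this complement lie in an open cell of one of the two grids. Hence $1_E$ has a single value a.e. on the complement.

On $J_1$, Lemma 3.2 shows that $1_E$ depends only on $x_1$. All but finitely many points of the top side of $J_1$ lie in open cells of the second grid, on which $1_E$ is constant. So $1_E$ has the same value on $J_1$ as outside it. The other three rectangles are treated in the same way. □

## 4 AN ALGORITHM FOR FINDING BALANCED TOURS

Throughout this section, fix $\ell\in(0,\lambda)\setminus\mathbb Q(\sqrt3)$, a constant $b>2/(\pi\ell)$, and a scheme from Theorem 3.3. Put $w=b\log n/n$ and $G=G(\ell,w)$. Choose $\zeta>0$ with $(1-2\zeta)\pi\ell b/2>1+\zeta$, and let
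$$L=6\lceil(\log n)^{1/10}\rceil,\qquad\beta=1/L,\qquad k=\lceil\sqrt\beta\,n\rceil .$$

### 4.1 Description of the algorithm

We set aside three cities that form a path in $G$. The set $X$ of the other cities is split at random into a set $W$ of size $\lceil\zeta n\rceil$, a list of $k$ *late* points, and a remainder $Y$.

The algorithm maintains an ordering $\Pi$ of the points inserted so far. Its last point is its *end*. A *jump* is a consecutive pair that is not an edge of $G$. If the end of $\Pi=(y_1,\dots,y_q)$ is adjacent to $y_t$, the *rotation at $y_t$* produces
$$(y_1,\dots,y_t,y_q,y_{q-1},\dots,y_{t+1}).$$
It keeps the first point, makes the successor of $y_t$ the end, and creates no jump.

The initial ordering of $W\cup Y$, built in Lemma 4.4, contains designated disjoint paths on three points of $W$. We call them *cherries*; each has a center and two leaves. A cherry is *intact* if it appears consecutively, with its center in the middle. A rotation at a point of $Y$ breaks no cherry. A rotation at the center of an intact cherry breaks no other cherry and makes one of its leaves the end. The two leaves will be close together, so we know approximately where the new end lies whichever leaf it is.

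For an integer $j$, the procedure $\mathrm{Explore}_j(\Pi)$ builds sets of ends $R_0\subseteq\dots\subseteq R_j$ and returns $R_j$. For each end $a$, it stores the first ordering $\Pi_a$ found with that end.

- To obtain $R_0$, start from $\Pi$ and apply rotations at points of $Y$ to stored orderings until no new end can be found.
- To obtain $R_{i+1}$, apply to each $\Pi_a$ with $a\in R_i$ each single rotation at the center of an intact cherry, and add the new ends.

**Algorithm 1**

Input: the cities and the parameters $\ell,b,j$.
Output: a Hamiltonian cycle of $G$, or failure.

1. Choose a uniformly random ordered path $xx'x''$ of $G$, failing if there is none. Shuffle the other cities and split them as above.
2. Build the initial ordering $\Pi$ of $W\cup Y$ and its cherries.
3. For each late point $y$ in turn, compute $R=\mathrm{Explore}_j(\Pi)$. For each $a\in R$, compute $R(a)$ by applying $\mathrm{Explore}_j$ to the reverse of $\Pi_a$. For $a'\in R(a)$, this gives an ordering $\Pi_{aa'}$ from $a$ to $a'$. Then update $\Pi$:
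   - If $y$ is adjacent to some $a\in R$ and some $a'\in R(a)$, close $\Pi_{aa'}$ into a cycle through $y$. Cut the cycle at a jump if it has one, and next to $y$ otherwise.
   - Otherwise, if $y$ is adjacent to some $a\in R$, append $y$ to $\Pi_a$.
   - Otherwise, append $y$ to $\Pi$.
4. Compute $R$ and the sets $R(a)$ once more. If $\Pi$ has no jump, $x$ is adjacent to some $a\in R$, and $x''$ is adjacent to some $a'\in R(a)$, return the cycle formed by $\Pi_{aa'}$ and $x''x'x$. Otherwise fail.

### 4.2 Properties of the random graph

**Lemma 4.1.** *Up to an error $o(1)$ in total variation, Step 1 produces $n-3$ independent uniform points and, independently, three uniform points conditioned to form a path.*

*Proof.* Let $M$ be the number of ordered paths on three vertices in $G$. On $n$-tuples whose last three points form a path, the two laws have densities $n(n-1)(n-2)/M$ and $n(n-1)(n-2)/\mathbb EM$. Their distance is therefore at most $\mathbb E|M/\mathbb EM-1|$.

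By (3) and Lemma 2.1, $\mathbb EM$ has order $n\log^2n$. Paths on disjoint index sets are independent. Two intersecting paths form a connected graph on at most five vertices, and considering a spanning tree of that graph gives $\operatorname{Var}M=O(n\log^4n)$. So the distance tends to zero. □

From now on we work with the second law.

**Lemma 4.2.** *There are constants $\kappa,C,\eta>0$ such that whp:*

*(a) every point of $X$ has at least $\kappa\log n$ neighbors in $Y$;*

*(b) every point of $\Omega$ lies in at most $C\log n$ annuli $A_y$ with $y\in X$;*

*(c) every nonempty $S\subseteq X$ with $|S|\le\eta n$ spans fewer than $\frac\kappa6|S|\log n$ edges.*

*Proof.* Given the position of a point, its number of neighbors in $Y$ is binomial. By (3) and Lemma 2.1, the mean is at least $(1+\zeta)\log n$. For small $\kappa$, Chernoff's bound gives failure probability at most $n^{-1-\zeta/2}$ per point, which proves (a). For (b), apply Chernoff's bound to annuli of width $3w$ centered at the $O(n^2)$ points of a $w$-net of $\Omega$.

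For (c), put $\kappa'=\kappa/6$. For a small constant $\varphi>0$, whp the following holds: for every $x\in X$ and every line through $x$, at most $\frac{\kappa'}2\log n$ neighbors of $x$ lie within angle $\varphi$ of that line. Indeed, it suffices to test $O(1/\varphi)$ double sectors at each point, and each fails with probability at most $O(\varphi/\kappa')^{(\kappa'/2)\log n}\le n^{-2}$.

If (c) fails, some set $S$ of size $s\in[\kappa'\log n,\eta n]$ induces minimum degree at least $\kappa'\log n$. For a set $T$ of points, let $U(T)$ be the set of $x\in\mathbb R^2$ that lie in $A_y\cap A_{y'}$ for some $y,y'\in T$ such that the lines $xy$ and $xy'$ make an angle at least $\varphi$.

Let $T$ be the union of two independent samples of $S$, each taken with rate $K/\log n$, where $K$ is a large constant. Fix $x\in S$. The first sample contains a neighbor $y$ of $x$ with probability at least $1-e^{-\kappa'K}$. The second then contains a suitable $y'$ with probability at least $1-e^{-\kappa'K/2}$. So $x\in U(T)\setminus T$ with probability at least $0.9$. By Markov's inequality, some choice of $T$ satisfies
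$$|T|\le8Ks/\log n,\qquad|(X\setminus T)\cap U(T)|\ge s/2. \tag{7}$$

We show that whp no such $T$ exists. The map $x\mapsto(\|x-y\|,\|x-y'\|)$ is at most two-to-one, and its Jacobian has absolute value equal to the sine of the angle between the two lines. Hence
$$|U(T)|\le|T|^2w^2/\sin\varphi=O(s^2/n^2).$$
For a fixed index set $T$, condition on the positions of its points. The probability of (7) is then at most $O(s/n)^{s/2}$. For large $n$ we have $|T|\le s/8$, so there are at most $(8en/s)^{s/8}$ index sets. The product is $O(s/n)^{3s/8}\le2^{-s}$ if $\eta$ is small. Summing over $s\ge\kappa'\log n$ proves (c). □

For large sets we pass to limits. A statement holds *for typical sequences* if there are events $\mathcal E_n$, with probability tending to 1, such that it holds whenever $n$ runs through an increasing sequence and an outcome in $\mathcal E_n$ is chosen for each $n$. By a diagonal argument, any countable family of convergences in probability holds for typical sequences.

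For $S_n\subseteq X$, write $S_n\to f$ if $n^{-1}\sum_{y\in S_n}\delta_y$ converges weakly to $f(x)\,dx$. For typical sequences, $X\to1_\Omega$. Hence every sequence $S_n$ has a subsequence with a limit $0\le f\le1$.

**Lemma 4.3.** *For typical sequences, the following hold whenever $S_n\to f$.*

*(a) $|N(f)\setminus A(S_n)|\to0$.*

*(b) If $T_n\to g$ and no edge joins $T_n$ to $S_n$, then $g=0$ a.e. on $N(f)$.*

*Proof.* Let $\alpha=1_{A_0}/|A_0|$ and $F_S(x)=n^{-1}\sum_{y\in S}\alpha(x-y)$. We first show that
$$F_{S_n}\to\sigma*f\quad\text{in }L^2(\mathbb R^2). \tag{8}$$
The sum of two independent uniformly oriented vectors of lengths $r$ and $r'$ has density
$$\pi^{-2}\big[(\|z\|^2-(r-r')^2)((r+r')^2-\|z\|^2)\big]^{-1/2}$$
on $|r-r'|<\|z\|<r+r'$. By Scheffé's lemma, this density is $L^1$-continuous in $(r,r')$. Thus $\rho=\sigma*\sigma$ is an integrable function, and
$$\alpha*\alpha\to\rho,\qquad\alpha*\sigma\to\rho\quad\text{in }L^1. \tag{9}$$

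Let $\chi_t$, $t=1,2,\dots$, be a smooth, radial, compactly supported approximate identity, and put $\psi=\alpha-\sigma*\chi_t$. For all $S\subseteq X$ simultaneously,
$$\Big\|n^{-1}\sum_{y\in S}\psi(\cdot-y)\Big\|_2^2\le n^{-2}\sum_{y,y'\in X}|\psi*\psi|(y-y'). \tag{10}$$
For fixed $t$, the diagonal terms contribute $O(1/\log n)$. By (9), $\psi*\psi$ converges in $L^1$ to
$$\rho_t=\rho-2\rho*\chi_t+\rho*\chi_t*\chi_t .$$
Replacing the kernel by $|\rho_t|$ in the other terms makes an error of expectation $o(1)$. By the law of large numbers for U-statistics, the right side of (10) converges in probability to a number at most $\|\rho_t\|_1$.

Moreover, $n^{-1}\sum_{y\in S_n}(\sigma*\chi_t)(\cdot-y)$ converges in $L^2$ to $\sigma*\chi_t*f$. So, for typical sequences,
$$\limsup_n\|F_{S_n}-\sigma*f\|_2\le\|\rho_t\|_1^{1/2}+\|\chi_t*f-f\|_2 .$$
The right side tends to zero as $t\to\infty$. This proves (8).

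Next we replace $S_n$ by a small subset, a device that goes back to Kleitman and Winston [10]. Build $S_n'\subseteq S_n$ greedily, adding a point as long as its annulus contributes new area more than $\sqrt{\log n}/n$. All annuli lie in a bounded region, so $|S_n'|=O(n/\sqrt{\log n})$. The stopping rule gives
$$\int_{\Omega\setminus A(S_n')}F_{S_n}\le\frac{\sqrt{\log n}}{n|A_0|}\to0 .$$
With (8), this yields $|N(f)\setminus A(S_n')|\to0$, which proves (a).

Let $D\subseteq\Omega$ be a finite union of dyadic squares. There are only $e^{o(n)}$ index sets $S'$ of size $O(n/\sqrt{\log n})$. For each, condition on its points and apply Hoeffding's inequality to the others. Uniformly over these sets,
$$n^{-1}|(X\cap D)\setminus A(S')|-|D\setminus A(S')|\to0$$
in probability, and hence for typical sequences. In (b), $T_n$ avoids $A(S_n')$. Therefore $\int_Dg\le|D\setminus N(f)|$ for every such $D$. Approximating $N(f)$ by such sets proves (b). □

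### 4.3 Analysis of the algorithm

**Lemma 4.4.** *A randomized polynomial-time procedure builds an ordering of $W\cup Y$ whose expected number of jumps is $O(\beta n)$, together with disjoint intact cherries in $W$. Each cherry is assigned to a move $(B,v)$. Its center $z$ lies in $B$, and both its leaves are within distance $O(\beta)$ of $z+v$. For typical sequences, the centers assigned to each move $(B,v)$ converge to a positive multiple of $1_B$.*

*Proof.* Treat $W$ and $Y$ separately, and let $n'$ be the size of the set considered. Independently put each point $x$ in one layer $(i,t)$, where $1\le t\le L$. The probability is $(2p_i/L)1_{B_i}(x)$ for odd $t$ and $(2p_i/L)1_{B_i+v_i}(x)$ for even $t$. These probabilities sum to 1 by (6). Layer $(i,t)$ has expected size $\nu=2p_i|B_i|n'/L$.

Let $\Sigma$ be the part of $A_0$ within angle $\beta$ of $v_i$. Between consecutive layers with index $i$, keep the edges whose vector from the odd layer to the even layer lies in $\Sigma$. Put $d=2p_in'|\Sigma|/L$, which has order $(\log n)^{4/5}$. In this bipartite graph, a given point has binomial degree with mean at most $d$. The mean is $(1-1/n')d$ unless the point is within $O(\beta)$ of the boundary of its rectangle. So the expected number of edges is $(1-O(\beta))\nu d$.

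Delete all edges at points of degree more than $(1+\beta)d$. By Chernoff's bound, a given edge is deleted with probability at most $e^{-c\beta^2d}\le\beta$, for a constant $c>0$ and large $n$. By König's edge-coloring theorem, the remaining edges split into at most $(1+\beta)d$ matchings. A maximum matching between the two layers therefore misses $O(\beta\nu)$ points in expectation.

The union of these maximum matchings covers the points by paths, counting single points as paths. Each path starts in a first layer or at a point not matched to the previous layer. So the expected number of paths is $O(\beta n)$. Concatenate all the paths to obtain the ordering.

As centers, take the points of $W$ in layers $t\equiv2\pmod3$ that are matched on both sides. Their partners are the leaves. Layers $t\equiv5\pmod6$ give the move $(B_i,v_i)$, and layers $t\equiv2\pmod6$ give its reverse. In each case, the points of these layers have limiting density $\zeta p_i/3$ on the rectangle. In expectation, only $O(\beta n)$ of them fail to be centers. □

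Fix small discs $D_1,D_2\subset\Omega$ centered at $(0.1+\ell,\,0.1)$ and $(0.1,\,0.1+\ell)$. Circles of radius $\ell$ around $a\in D_1$ and $a'\in D_2$ cross transversally near $(0.1,0.1)$. The map $x\mapsto(\|x-a\|,\|x-a'\|)$ is invertible there and has Jacobian at most 1 in absolute value. So, for large $n$,
$$|A_a\cap A_{a'}\cap\Omega|\ge w^2\qquad(a\in D_1,\ a'\in D_2). \tag{11}$$

Call an ordering *admissible* if it orders a set between $W\cup Y$ and $X$ and all but at most $\beta^{1/4}n$ cherries are intact in it.

**Lemma 4.5.** *There is $c>0$ such that, for every $\delta>0$, there is an integer $j$ with the following property. Whp, for every admissible $\Pi$, the set $R=\mathrm{Explore}_j(\Pi)$ satisfies*
$$|R\cap D_1|\ge cn,\qquad|R\cap D_2|\ge cn,\qquad|\Omega\setminus A(R)|\le\delta .$$

*Proof.* We work on events $\mathcal E_n$ that give Lemmas 4.2, 4.3 and 4.4.

*The set $R_0$ is large.* This is Pósa's argument. Let $S$ consist of $R_0$ and the points next to a point of $R_0$ in $\Pi$, so that $|S|\le3|R_0|$. Suppose that $z\in Y\setminus S$ is adjacent to $a\in R_0$. Each pair separated by a rotation contains the new end. Hence the points next to $z$ are the same in $\Pi_a$ as in $\Pi$. The rotation of $\Pi_a$ at $z$ puts one of them in $R_0$, a contradiction.

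So $S$ contains all neighbors of $R_0$ in $Y$. By Lemma 4.2(a), $S$ spans at least $\frac\kappa2|R_0|\log n\ge\frac\kappa6|S|\log n$ edges. Lemma 4.2(c) now gives $|R_0|\ge\eta n/3$.

*Cherries pass the end on.* We claim that
$$\text{a cherry intact in }\Pi\text{ whose center is adjacent to some }a\in R_i\text{ has a leaf in }R_{i+1}. \tag{12}$$
If the cherry is intact in $\Pi_a$, rotate at its center. Otherwise its center was used for a rotation on the way to $\Pi_a$, and one of its leaves is already in $R_i$.

*Passing to the limit.* Take any increasing sequence $n_j$, outcomes in $\mathcal E_{n_j}$, and admissible orderings $\Pi^{(j)}$. Let $R_i^{(j)}$, for $i\le j$, be the resulting sets. Along a subsequence, $R_i^{(j)}\to f_i$ for every $i$. The functions $f_i$ increase with $i$, and $f_0\ne0$.

Fix a move $(B,v)$, and let $c_B1_B$ be the limit of its centers. Along a further subsequence, the centers with no neighbor in $R_i^{(j)}$ converge to some $g$. By Lemma 4.3(b), $g=0$ a.e. on $N(f_i)$. By (12), all but $o(n)$ of the other centers have a leaf in $R_{i+1}^{(j)}$. These leaves are distinct and lie within $o(1)$ of the centers translated by $v$. Thus
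$$f_{i+1}(z+v)\ge c_B>0\quad\text{for a.e. }z\in N(f_i)\cap B .$$
It follows that $E=\bigcup_i\{f_i>0\}$ is stable. It has positive area, so Theorem 3.3 gives $|E|=1$.

Consequently, some $f_i$ has positive integral over both $D_1$ and $D_2$. Also $|N(f_i)|\to1$ as $i\to\infty$, by Lemma 2.1(a). Since $R_j^{(j)}\supseteq R_i^{(j)}$, Lemma 4.3(a) shows that along the subsequence
$$\liminf_j\ \min_{t=1,2}\frac{|R_j^{(j)}\cap D_t|}{n_j}>0,\qquad|\Omega\setminus A(R_j^{(j)})|\to0. \tag{13}$$

Suppose that, for every $j$, the bounds $|R_j\cap D_t|\ge n/j$ failed on $\mathcal E_n$ for arbitrarily large $n$. These failures would form a sequence contradicting (13). So the bounds hold for some $j=j_0$ and all large $n$, and we put $c=1/j_0$. In the same way, (13) gives $|\Omega\setminus A(R_j)|\le\delta$ for some $j$ and all large $n$. The sets $R_j$ increase with $j$, so we may take $j\ge j_0$. □

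**Theorem 4.6.** *Fix $\ell\in(0,\lambda)\setminus\mathbb Q(\sqrt3)$ and $b>0$.*

*(a) If $b<2/(\pi\ell)$, then whp $G(\ell,b\log n/n)$ has an isolated vertex.*

*(b) If $b>2/(\pi\ell)$, then whp it is Hamiltonian. For every $\varepsilon>0$ there is $j$ such that Algorithm 1 finds a Hamiltonian cycle in polynomial time, with probability at least $1-\varepsilon$ for all large $n$.*

*Proof.* Part (a) is Lemma 2.2 with $K$ a small neighborhood of a corner.

For (b), take $c$ from Lemma 4.5 and $C$ from Lemma 4.2, and put $\gamma=\min\{1,(cb/C)^2\}$. Fix $\delta\le\gamma/4$ and take the corresponding $j$. Each insertion breaks at most $2j$ cherries, since a cycle is never cut inside an intact cherry. As $2j(k+1)\le\beta^{1/4}n$ for large $n$, every ordering passed to $\mathrm{Explore}_j$ is admissible.

*Inserting one point.* Call the current stage *good* if the conclusions of Lemma 4.5 and Lemma 4.2(b) hold for the set of points inserted so far. This event does not depend on the points still to come. Whp all stages are good.

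At a good stage, the next late point $y$ is uniform in $\Omega$ and independent of $R$ and of the sets $R(a)$. Let $\tau$ be the number of jumps. It increases by at most 1, and only if $y\notin A(R)$. This has probability at most $\delta$. By (11),
$$\sum_{a\in R\cap D_1}\ \sum_{a'\in R(a)\cap D_2}|A_a\cap A_{a'}\cap\Omega|\ge c^2n^2w^2=c^2b^2\log^2n .$$
Each point of $\Omega$ is counted at most $C^2\log^2n$ times in this sum. So the first case of Step 3 occurs with probability at least $\gamma$. If $\tau\ge1$, that case decreases $\tau$.

*Removing all jumps.* Put $\Phi=2^\tau-1$, and let $\Phi'$ be its value after the insertion. At a good stage, conditionally on the past,
$$\mathbb E\Phi'\le2^\tau(1+\delta-\gamma/2)-1\le(1-\gamma/4)\Phi\quad\text{if }\tau\ge1,$$
and $\mathbb E\Phi'\le\delta$ if $\tau=0$. By Lemma 4.4 and Markov's inequality, whp the initial value of $\tau$ is at most $\beta^{3/4}n=o(k)$. Iterate the inequality, setting $\Phi$ to zero after any stage that is not good. The probability that a jump remains after Step 3 is then at most
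$$(1-\gamma/4)^k\,2^{\beta^{3/4}n}+4\delta/\gamma+o(1)=4\delta/\gamma+o(1).$$

*Closing the cycle.* The triple $(x,x',x'')$ is independent of Steps 2 and 3. By (3) and Lemma 2.1(a), its law is at most a constant times the law of $(x,\ x+\xi,\ x+\xi+\xi')$. Here $x$ is uniform in $\Omega$, the vectors $\xi,\xi'$ are uniform in $A_0$, and the three are independent. Thus $x\notin A(R)$ has probability $O(\delta)$.

If $x\in A(R)$, choose a neighbor $a\in R$ as a function of $x$ alone. The set $\Omega\setminus A(R(a))$ has area at most $\delta$. By (9), the probability that it contains $x''$ is at most
$$O\Big(\sup_{|D|\le\delta}\int_D\rho\Big)+o(1).$$
The supremum tends to zero with $\delta$, because $\rho$ is integrable.

The constant $\gamma$ does not depend on $\delta$. So, for small $\delta$ and large $n$, the total failure probability is below $\varepsilon$. Since $\varepsilon$ is arbitrary, $G$ is Hamiltonian whp.

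Finally, $\mathrm{Explore}_j$ stores at most $n$ orderings and is called $O(n^2)$ times. Counting arithmetic operations on real numbers at unit cost, the running time is polynomial. □

## 5 THE PARETO FRONTIER AND NASH FAIRNESS SOLUTIONS

### 5.1 The frontier

Let $Q^*=Q_n(\sqrt2)$ be the optimal value of BTSP.

**Theorem 5.1.** *For $n$ independent uniform points of the unit square and every fixed $p>0$,*
$$\frac n{\log n}\,Q_n(p)\to\frac2{\pi\min\{p,\lambda\}},\qquad\text{and in particular}\qquad\frac n{\log n}\,Q^*\to\frac4\pi\cos\frac{3\pi}{16},$$
*in probability. For fixed $p,\varepsilon>0$, a randomized polynomial-time algorithm finds a tour with $P\le pn$ and $Q\le(1+\varepsilon)Q_n(p)$, with probability at least $1-\varepsilon$ for all large $n$.*

*Proof.* For the upper bound, take $\ell\notin\mathbb Q(\sqrt3)$ slightly below $\min\{p,\lambda\}$ and $b$ slightly above $2/(\pi\ell)$. Theorem 4.6 gives a tour with $Q\le b\log n/n$ and $P\le n(\ell+w)\le pn$.

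For the lower bound, a tour with $P\le pn$ has shortest edge $r\le p$. Apply Theorem 2.3 with a small $\varepsilon$. If $r\ge\varepsilon$, use (5) and the bound $m(r)\le\frac\pi2\min\{p,\lambda\}$ from Lemma 2.1. If $r<\varepsilon$, then (4) gives $Q\ge\min\{\varepsilon,\ \log n/(12\varepsilon n)\}$. For small $\varepsilon$, this exceeds the required bound.

The two bounds match, so Algorithm 1 has the stated guarantee. □

In the next statements, the $o(1)$ terms tend to zero in probability, uniformly over the tours concerned.

**Corollary 5.1.1.** *Fix $\varepsilon\in(0,\lambda)$.*

*(a) Every tour with $P\ge\varepsilon n$ has $PQ\ge(2/\pi-o(1))\log n$.*

*(b) Every optimal tour of BTSP has $P=(\lambda+o(1))n$.*

*(c) Every Pareto-optimal tour with $P\ge\varepsilon n$ has $P\le(\lambda+o(1))n$ and*
$$PQ=(2/\pi+o(1))\log n .$$

*(d) For each fixed $p\in(0,\lambda]$, some Pareto-optimal tour has $P=(p+o(1))n$.*

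*Proof.* The function $Q_n$ is monotone and its limit is continuous. So the convergence in Theorem 5.1 is uniform for $p\in[\varepsilon,\sqrt2]$. Every tour has $Q\ge Q_n(P/n)$, with equality if it is Pareto-optimal. This gives (a).

Consider a tour with $Q=(1+o(1))Q^*$. By Theorem 5.1, $P\ge(\lambda-o(1))n$. Its shortest edge is $r=P/n-o(1)$, and (5) with Lemma 2.1(b) forces $r\le\lambda+o(1)$. This proves (b). It also applies to Pareto-optimal tours with $P\ge\lambda n$, and (c) follows.

For (d), take a cheapest tour that attains $Q_n(p)$. It is Pareto-optimal. It has $P\ge(p-o(1))n$, because the limit in Theorem 5.1 is strictly decreasing on $(0,\lambda]$. □

**Remark 5.2.** A nearly constant product can already be seen in Table 2 of [13]. On the instance bayg29, the four reported tours have costs from 1610 to 4252, while $PQ$ stays between 113,610 and 138,460. That instance is small and not random, so this is only an illustration.

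### 5.2 Consequences for NF solutions

The *Efficient* NF (ENF) solution of [13] is the NF solution with least $P$. The *Balanced* NF (BNF) solution is the one with least $Q$. Algorithm 2 of [13] searches for the latter. It starts from an optimal tour $H_0$ of BTSP and lets $H_{i+1}$ minimize $P/P(H_i)+Q/Q(H_i)$.

**Theorem 5.3.** *Consider $n$ independent uniform points of the unit square, and fix $\varepsilon\in(0,\lambda)$.*

*(a) Every Pareto-optimal tour with $P\ge\varepsilon n$ satisfies (1) with $2-o(1)$ in place of $2$.*

*(b) For every fixed $i$, $P(H_i)=(\lambda+o(1))n$ and $Q(H_i)=(1+o(1))Q^*$.*

*(c) Whp the ENF solution and every minimizer of $PQ$ have $P=O(\sqrt n)$ and $Q\ge(1-\varepsilon)\sqrt{\log n/(\pi n)}$.*

*Proof.* By Theorem 5.1, whp $Q_n(\varepsilon/4)>3Q_n(\varepsilon)$.

(a) Let $H$ be such a tour, so that $Q(H)\le Q_n(\varepsilon)$. If $P(H')\le\varepsilon n/4$, then $Q(H')/Q(H)>3$. Otherwise, Corollary 5.1.1 gives $P(H')Q(H')\ge(1-o(1))P(H)Q(H)$. The inequality of arithmetic and geometric means finishes the proof.

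(b) The case $i=0$ is Corollary 5.1.1(b). Assume the claim for $i$, and put $u=P(H_{i+1})/P(H_i)$ and $v=Q(H_{i+1})/Q(H_i)$. Minimality gives $u+v\le2$. In particular $v\le2$, so $P(H_{i+1})>\varepsilon n/4$. Corollary 5.1.1(a) then gives $uv\ge1-o(1)$. Hence $u$ and $v$ both tend to 1.

(c) Divide $\Omega$ into a grid with an even number of cells per side. Take the cells of side $\Theta(\sqrt{\log n/n})$, large enough that whp none is empty. Visit the cells along a Hamiltonian cycle of the grid. Any $q$ points in a square of side $t$ lie on a path of length $O(t\sqrt q)$ [7], and we use such a path in each cell. By the Cauchy–Schwarz inequality, the resulting tour has $P=O(\sqrt n)$. It also has $Q=O(\sqrt{\log n/n})$.

Thus a minimizer of $PQ$ has $PQ=O(\sqrt{\log n})$. Since $r\le P/n$, inequality (4) gives $Q^2\ge(1-o(1))\log n/(\pi n)$ for this tour, and therefore $P=O(\sqrt n)$.

A minimizer of $PQ$ is an NF solution [13, Theorem 3.4]. So the ENF solution also has $P=O(\sqrt n)$. Its shortest edge is $O(n^{-1/2})$, and (4) gives the stated bound on its max-min distance. □

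## 6 CONCLUSION

For uniform random points in the unit square, we have found the asymptotic optimal value of BTSP and the Pareto frontier between total cost and max-min distance at linear cost. The constant $2/\pi$ comes from the quarter circles available at the corners. The edge length $\lambda$ is the radius at which the center of the square becomes as restrictive as a corner. Within a factor $1+\varepsilon$, these optima are reached in polynomial time with probability at least $1-\varepsilon$, although our compactness argument gives no explicit value for the parameter $j$.

The results also describe what Nash fairness does on these instances. The ENF solution costs at most a constant times $\sqrt n$, but its max-min distance exceeds the optimum by a factor of order at least $\sqrt{n/\log n}$. At linear cost, all Pareto-optimal tours are asymptotically fair. A bounded number of iterations from an optimal BTSP tour saves only a vanishing fraction of its cost.

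Two questions remain open. For costs between $\sqrt n$ and $o(n)$, we have the lower bound (4) but no matching upper bound. We have also not located the exact BNF solution, which the first-order shape of the frontier does not determine.
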